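\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\hK}{\widehat{\mathcal{K}}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\gfrak}{\mathfrak{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
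\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\tilde O}

\title{Upper-Linearizability of Online Non-Monotone DR-Submodular Maximization over Down-Closed Convex Sets\\ at and above the Approximation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online maximization of non-negative, non-monotone DR-submodular functions over a down-closed convex set in dimension $d$. The known linearization coefficient for this class has risen from $1/e$ to $\chi-\varepsilon$ for each fixed $\varepsilon>0$. Here $\chi\in[0.4641,0.4705]$ is the threshold above which every constant ratio needs exponentially many queries. We prove that the class is $(\chi+\frac1{20d})$-linearizable, with a random action, a lifted state and a scaling parameter polynomial in $d$. One noisy gradient or one noisy value per round then gives $\mathrm{poly}(d)\sqrt T$ static and adaptive regret at this coefficient, and a corresponding dynamic bound. At the coefficient $\chi$ itself, the regret is $\tO(d^{5/2}\sqrt T)$ with noisy values and is bounded independently of $T$ with exact values. A constant coefficient therefore admits regret $\mathrm{poly}(d)T^{1-\Omega(1)}$ if and only if it is at most $\chi$. Our algorithms are efficient in queries, but they solve linear programs of exponential size.
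\end{abstract}

\section{Introduction}

DR-submodular functions model diminishing returns over continuous domains. They appear in inference and resource allocation, and as relaxations of submodular set functions \citep{bian}. In the online problem, a learner picks a point of a convex set in every round and then receives limited information about that round's reward. Exact maximization is intractable, so the learner is compared with an $\alpha$-fraction of the optimum. Any loss in $\alpha$ can cost an amount linear in the horizon.

We treat non-monotone rewards over down-closed sets. \citet{lu} proved that this class is $1/e$-linearizable in the sense of \citet{pa}, which reduces the problem to online linear optimization. The coefficient was then raised to $4/9$ \citep{ala} and to $2\sqrt3-3$ \citep{ad}. Most recently, \citet{chen} identified a constant $\chi$ such that $\chi-\varepsilon$ is achievable for every fixed $\varepsilon>0$, while $\chi+\varepsilon$ needs exponentially many queries. Their bounds hide a factor depending on $\varepsilon$ that is not claimed to be polynomial. They do not give the ratio $\chi$ with polynomially many queries, or a polynomial rate for $\chi$-regret.

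This paper removes the $\varepsilon$ and replaces it by a gain. We show that in dimension $d$ the class is linearizable with coefficient
\[
\alpha_d\triangleq\chi+\frac1{20d},
\]
and that the linear term can be estimated from a single query.

\textbf{Technical Novelty.}
The threshold is an infimum over tests of unbounded size. A linearization that approaches it could have gradient weights that blow up, and could leave no margin to pay for discretization. Two facts about set functions overcome this (Lemma~\ref{lem:key}). First, \emph{every} valid field that is linear in the objective has polynomial total weight once it is expanded in values at sets. We can therefore work at $\chi$ exactly. Second, the optimal comparison can be strengthened by the term $\frac15F(\emptyset)$ with no loss in $\chi$. We prove this without knowing the extremal tests, by adding auxiliary elements and applying Edmonds' min--max theorem. We then write each coordinate in binary and let the learner search for one leading bit of the comparator. Fixing that bit makes $F(\emptyset)$ large enough to outweigh all discretization errors.

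\begin{table}[t]
\centering\small
\caption{Non-monotone DR-submodular maximization over down-closed sets. Regret bounds are static and use one query per round. The oracle bound is suppressed, as is the dimension dependence of earlier regret bounds. Earlier algorithms run in polynomial time (for fixed $\varepsilon$), and ours do not.}
\label{tab:main}
\medskip
\begin{tabular}{lcccc}
\toprule
Reference & Approx. & Noisy gradient & Noisy value & Offline queries\\
\midrule
\citet{lu} & $1/e$ & $O(T^{1/2})$ & $O(T^{3/4})$ & \\
\citet{ad} & $2\sqrt3-3$ & $O(T^{1/2})$ & $O(T^{3/4})$ & \\
\citet{chen} & $\chi-\varepsilon$ & & & $O_\varepsilon(d^6\log^2 d)$\\
\midrule
This paper (Prop.~\ref{prop:barrier}) & $\chi$ & $\tO(d^3T^{1/2})$ & $\tO(d^{5/2}T^{1/2})$ & \\
This paper (Props.~\ref{prop:static}, \ref{prop:offline}) & $\chi+\Omega(1/d)$ & $\tO(d^{13/2})T^{1/2}$ & $\tO(d^{6})T^{1/2}$ & $\tO(d^{16})$\\
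\bottomrule
\end{tabular}
\end{table}

\textbf{Summary of Contributions.}
\begin{enumerate}
\item \emph{Structure (Theorem~\ref{thm:main}).} The class is $\alpha_d$-linearizable, with no additive error and no smoothness or Lipschitz assumption.
\item \emph{Query algorithm (Algorithm~\ref{alg:query}).} One noisy gradient or one noisy value gives a bounded unbiased estimate of the field.
\item \emph{Guarantees (Table~\ref{tab:main}).} We obtain static, adaptive and dynamic $\alpha_d$-regret bounds, and bounded $\chi$-regret with exact values. Offline, polynomially many queries give a ratio strictly above $\chi$, also for set functions under a matroid constraint. No larger constant can replace $\chi$.
\end{enumerate}

\section{Related Works}

\textbf{Online Non-monotone DR-Submodular Maximization.}
The reduction from linearizable classes to linear rewards is due to \citet{pa}. \citet{lu} apply it with the action $\bone-e^{-\bx}$. \citet{ala} use a linear-fractional action. \citet{ad} combine the two and prove that $2\sqrt3-3$ is optimal among deterministic actions below the state. The last two results query outside the feasible set, as we do. With feasible queries only, \citet{alb} obtain $0.4013$.

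\textbf{Down-Closed Convex Sets and the Approximation Threshold.}
Offline, continuous greedy methods reached $1/e$ \citep{fns} and later $0.401$ \citep{bf}. The symmetry-gap method \citep{vondrak} gave the upper bounds $0.478$ \citep{ov}, $8/17$ \citep{fk} and $0.47044$ \citep{ala}. The work closest to ours is \citet{chen}. We take from it the constant $\chi$, the use of random actions, and the idea that comparisons and balanced tests are dual linear programs. Their programs discretize the coordinate values, are independent of the dimension, and lose $\varepsilon$. Ours is written for one state at a time and loses nothing.

\textbf{Tools from Discrete and Online Optimization.}
Binary encoding of DR-submodular functions comes from \citet{en}. Every set function is a difference of submodular functions \citep{nb}, and we use a quantitative form of this fact. Guessing a valuable element is the partial enumeration technique \citep{sviridenko}, and we make the guess convex through a disjunctive hull \citep{balas}. Our base learners are projected gradient ascent \citep{zinkevich} and barrier regularization \citep{ahr}.

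\section{Preliminaries}

\subsection{Notations}

The symbols $\le$, $\vee$ and $\odot$ denote coordinate-wise order, maximum and product. Norms are Euclidean, $\be_i$ is a unit vector, and $\bone_S$ is the indicator of $S$. The notation $\tO$ hides logarithmic factors in its argument.

\textbf{Constraint Set}\quad
The set $\K\subseteq[0,1]^d$ is non-empty, compact, convex and down-closed: $\bzero\le\bx\le\by\in\K$ implies $\bx\in\K$. We assume that $\be_i\in\K$ for all $i$, so $\K$ contains every non-negative vector whose coordinates sum to at most one. This loses no generality. Put $\rho_i=\max_{\by\in\K}y_i$, delete the coordinates with $\rho_i=0$, and substitute $\rho_iy_i$ for $y_i$ in the objectives and the constraint. All assumptions below are preserved. Path lengths are measured after this rescaling.

\textbf{DR-Submodularity}\quad
Let $\Fcal$ be the class of continuous $f:[0,1]^d\to\R_{\ge0}$ with
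\[
f(\bx+\bv)-f(\bx)\ge f(\by+\bv)-f(\by)\qquad(\bzero\le\bx\le\by,\ \bv\ge\bzero,\ \by+\bv\le\bone).
\]
Such functions are concave along non-negative directions.

Let $\Scal_N$ be the cone of non-negative submodular functions on subsets of $[N]$. We identify a set with its indicator. For $\bz\in[0,1]^N$ we write $F(\bz)=\E F(S)$ for the multilinear extension, where $S$ contains each $a$ independently with probability $z_a$. For $F\in\Scal_N$, this extension is non-negative and has non-positive Hessian entries, so it is DR-submodular.

\subsection{Problem Setting: Adversarial Online Optimization}

An oblivious adversary fixes $f_1,\dots,f_T\in\Fcal$. In round $t$ the learner plays $\hat\bx_t\in\K$ and then makes one query about $f_t$ at a point of $[0,1]^d$.

\begin{assumption}[Oracle]\label{ass:oracle}
Responses are unbiased given the past and the query point, and one of the following holds. A \emph{value oracle} estimates $f_t$ by a number in $[-B,B]$. A \emph{gradient oracle}, for continuously differentiable $f_t$, estimates $\nabla f_t$ by a vector of norm at most $B_1$. In the second case we put $B=\sqrt d\,B_1$.
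\end{assumption}

\subsection{Regret}

For an interval $I\subseteq[T]$, let
\[
\mathcal R_\alpha(I)\triangleq\alpha\max_{\by\in\K}\sum_{t\in I}f_t(\by)-\sum_{t\in I}\E f_t(\hat\bx_t).
\]
The \textbf{static regret} is $\mathcal R_\alpha(T)=\mathcal R_\alpha([T])$, and the \textbf{adaptive regret} is $\mathcal{AR}_\alpha(T)=\max_I\mathcal R_\alpha(I)$. The \textbf{dynamic regret} $\mathcal{DR}_\alpha(T)$ is the supremum of $\sum_t(\alpha f_t(\by_t)-\E f_t(\hat\bx_t))$ over sequences in $\K$ with $\sum_{t\ge2}\|\by_t-\by_{t-1}\|\le P_T$.

\subsection{The Approximation Threshold}

Following \citet{chen}, a \emph{balanced test} for a rational $\bz\in(0,1)^N$ is a polynomial $J(\bu,\bv)$ with rational coefficients such that, on $[0,1]^{2N}$, $J$ is positive, all its Hessian entries are negative, and
\begin{equation}\label{eq:balance}
(1-z_a)\,\partial_{u_a}J(\bw,\bw)=z_a\,\partial_{v_a}J(\bw,\bw)\qquad(a\in[N],\ \bw\in[0,1]^N).
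\end{equation}
The threshold is
\begin{equation}\label{eq:chi}
\chi\triangleq\inf_{N,\bz,J}\ \frac{\max_{\bzero\le\bw\le\bz}J(\bw,\bw)}{J(\bone,\bzero)}.
\end{equation}
It satisfies $2\sqrt3-3\le\chi\le0.47044$ \citep{chen,ad,ala}. Our positive results use only \eqref{eq:chi} and the consequences $\chi\le\frac12$ and $\chi(1-\chi)\ge\frac15$.

\subsection{Linearizability}

\begin{definition}[Linearizability]\label{def:lin}
The class $\Fcal$ is $\alpha$-linearizable over $\K$ with scaling parameter $\beta$ if there are a compact convex state space $\hK$, an embedding $\iota:\K\to\hK$, a random action $h(\bx)\in\K$ whose law depends only on the state $\bx$, and a field $\gfrak$, such that
\begin{equation}\label{eq:lin}
\alpha f(\by)-\E f(h(\bx))\le\beta\ip{\gfrak(f,\bx)}{\iota(\by)-\bx}\qquad(f\in\Fcal,\ \bx\in\hK,\ \by\in\K).
\end{equation}
\end{definition}

\citet{lu} use the case in which $\hK=\K$, $\iota$ is the identity and $h$ is deterministic. The reduction to linear optimization works in the same way for Definition~\ref{def:lin}. Appendix~\ref{app:random} shows that a random action is necessary for any constant above $2\sqrt3-3$.

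\section{Non-monotone DR-submodular Functions over Down-Closed Convex Sets are $(\chi+\frac1{20d})$-Linearizable}

The construction rests on the following comparison for set functions. For $\bz\in(0,1)^N$, let $\mm(\bz)$ have coordinates $\min\{z_a,1-z_a\}$.

\begin{lemma}\label{lem:key}
Let $N\ge3$. For every $\bz\in(0,1)^N$ there are a distribution $P_\bz$ on the vertices of the box $[\bzero,\bz]$ and vectors $\Lambda_\bz(S)\in\R^N$, $S\subseteq[N]$, such that
\begin{equation}\label{eq:key}
\chi F(\bo)+\frac15F(\emptyset)\le\E_{\bw\sim P_\bz}F(\bw)+\Big\langle\sum_S\Lambda_\bz(S)F(S),\ \bo-\bz\Big\rangle
\end{equation}
for all $F\in\Scal_N$ and $\bo\in[0,1]^N$, and
\begin{equation}\label{eq:weight}
\sum_S\Lambda_\bz(S)=\bzero,\qquad\sum_S\|\mm(\bz)\odot\Lambda_\bz(S)\|\le N^2.
\end{equation}
The pair $(P_\bz,\Lambda_\bz)$ is Borel in $\bz$. It is obtained from a linear program of size $2^{O(N)}$ that involves neither the objective nor the value of $\chi$.
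\end{lemma}

We prove Lemma~\ref{lem:key} in Appendix~\ref{app:key}. To apply it, we encode each coordinate with $b$ bits. Put $n=2^b-1$ and $N=db$, identify $[N]$ with $[d]\times[b]$, and define
\begin{equation}\label{eq:encode}
(A\bz)_i=\frac1n\sum_{k=1}^b2^{k-1}z_{i,k},\qquad F(S)=f(A\bone_S).
\end{equation}
Note that $A\bone=\bone$. For $f\in\Fcal$, the marginal $f(A\bone_S+A\be_a)-f(A\bone_S)$ is non-increasing in $S\not\ni a$, so $F\in\Scal_N$. Under independent sampling of $S$, the coordinates of $A\bone_S$ are independent. Jensen's inequality, applied to one coordinate at a time, gives
\begin{equation}\label{eq:jensen}
F(\bz)\le f(A\bz)\qquad(\bz\in[0,1]^N).
\end{equation}

\begin{lemma}[Rounding a Comparator]\label{lem:round}
Let $n\ge7d$, $\eta=3d/n$, $\by\in\K$ and $\theta\in[0,1)$. Define
\[
\bar y_i=\frac{1+\lfloor n(1-\eta)y_i+\theta\rfloor}{n}.
\]
Then $\bar\by=A\bo$ for a unique $\bo\in\{0,1\}^N$, and each of the $d$ blocks of $\bo$ contains a one. Let $a_i$ be the most significant one in block $i$, and let $\bz^*=(1-\frac2n)\bo+\frac1n\bone$. For every $f\in\Fcal$:
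\begin{enumerate}
\item[(i)] $F(\bo)\ge(1-\frac{3d+2}n)f(\by)$;
\item[(ii)] if $\bz'=\bz^*$ or $\bz'=\bz^*\vee\be_{a_i}$, then $A\bz'\in\K$ and $F(\bz')\ge(1-\frac2n)F(\bo)$;
\item[(iii)] $\sum_{i=1}^dF(\{a_i\})\ge\frac12F(\bo)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\eta\ge2/n$, we have
\[
(1-\eta)\by\le\bar\by\le(1-\eta)\by+\tfrac2n\bone\le\by+\tfrac2n(\bone-\by)\le\bone.
\]
Hence $n\bar y_i\in\{1,\dots,n\}$, which gives the claims about $\bo$. Lemma~\ref{lem:perturb} in Appendix~\ref{app:useful} gives (i).

For (ii), we have $(1-\frac1n)\bo\le\bz'\le\bo+\frac1n(\bone-\bo)$. Lemma~\ref{lem:perturb}, applied to the multilinear extension, gives the bound on $F(\bz')$. Moreover,
\[
A\bz'\le\bar\by+\tfrac1n\bone\le(1-\eta)\by+\eta\cdot\tfrac1d\bone\in\K .
\]

For (iii), let $L=\{a_1,\dots,a_d\}$. A leading bit outweighs all lower bits together, so $\bar\by/2\le A\bone_L\le\bar\by$. Lemma~\ref{lem:perturb} gives $F(L)\ge F(\bo)/2$. Non-negative submodular functions are subadditive, and (iii) follows.
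\end{proof}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $b$ be the least integer with $n=2^b-1\ge120d^2$, and let $N=db=O(d\log 2d)$. Then $\Fcal$ is linearizable over $\K$ with
\[
\alpha=\alpha_d=\chi+\frac1{20d},\qquad\beta=2nN^{7/2}=\tO(d^{11/2}).
\]
The state space $\hK\subseteq\R^{N(N+1)}$ has diameter at most $D=2\sqrt N$, and $\iota$ is $Dn\sqrt d$-Lipschitz. For each state $\bx$ there are finitely many points $\bq_j\in[0,1]^d$ and vectors $\bc_j$, independent of $f$, with
\begin{equation}\label{eq:rep}
\gfrak(f,\bx)=\sum_j\bc_jf(\bq_j),\qquad\sum_j\bc_j=\bzero,\qquad\sum_j\|\bc_j\|\le1.
\end{equation}
\end{theorem}

\begin{remark}
A state holds a distribution over guesses of the form ``bit $a$ of the comparator is one'', together with a fractional point for each guess. Forcing bit $a$ turns the term $\frac15F(\emptyset)$ in \eqref{eq:key} into $\frac15F(\{a\})$. By Lemma~\ref{lem:round}(iii), an average leading bit then earns an extra $F(\bo)/(10d)$. At most half of this is spent on rounding.
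\end{remark}

\begin{proof}
\emph{States and actions.} For $a\in[N]$, let
\[
\Zcal_a=\{\bz\in[\tfrac1n,1-\tfrac1n]^N:\ A(\bz\vee\be_a)\in\K\}.
\]
The map $\bz\mapsto\bz\vee\be_a$ is affine on the cube, so $\Zcal_a$ is compact and convex. It contains $\frac1n\bone$, because the coordinates of $A(\frac1n\bone\vee\be_a)$ sum to at most $(d+2^{b-1})/n\le1$.

Split $\R^{N(N+1)}$ into $N$ blocks. Let $E_a(\bz)$ equal $(1,\bz)$ in block $a$ and zero elsewhere, and let $\hK$ be the convex hull of $\bigcup_aE_a(\Zcal_a)$. Its points are non-negative with squared norm at most $N+1$, so its diameter is at most $\sqrt{2(N+1)}\le D$. Every state has the form
\[
\bx=\sum_ap_aE_a(\bz^a),
\]
where $p$ is a probability vector and $\bz^a\in\Zcal_a$. This representation is unique once we set $\bz^a=\frac1n\bone$ whenever $p_a=0$.

To generate $h(\bx)$, draw $a\sim p$ and $\bw\sim P_{\bz^a}$, and return $A(\bw\vee\be_a)$. This point lies below $A(\bz^a\vee\be_a)\in\K$, so it is feasible.

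\emph{The field.} Put
\[
V_a=\E_{\bw\sim P_{\bz^a}}f(A(\bw\vee\be_a)),\qquad\bg^a=\sum_S\Lambda_{\bz^a}(S)\,f(A\bone_{S\cup\{a\}}).
\]
Define block $a$ of $\beta\gfrak(f,\bx)$ to be
\[
\big(V_a-f(\bzero)-\ip{\bg^a}{\bz^a},\ \bg^a\big).
\]
This is a finite linear combination of values of $f$. It vanishes on constant functions, so its coefficients sum to zero. Since $\mm(\bz^a)\ge\frac1n\bone$, \eqref{eq:weight} gives $\sum_S\|\Lambda_{\bz^a}(S)\|\le nN^2$. As $N\ge7$, the norms of the coefficients of $\beta\gfrak$ sum to at most
\[
N\big(2+nN^2\sqrt{N+1}\big)\le\beta.
\]
This proves \eqref{eq:rep}.

\emph{Comparison with one guess.} By construction,
\[
\beta\ip{\gfrak(f,\bx)}{\bx}=\sum_ap_aV_a-f(\bzero)=\E f(h(\bx))-f(\bzero).
\]
Hence, for all $a$ and $\bz\in\Zcal_a$,
\begin{align}
\E f(h(\bx))+\beta\ip{\gfrak(f,\bx)}{E_a(\bz)-\bx}
&=V_a+\ip{\bg^a}{\bz-\bz^a}\nonumber\\
&\overset{(a)}{\ge}\E_{\bw\sim P_{\bz^a}}F(\bw\vee\be_a)+\ip{\bg^a}{\bz-\bz^a}\nonumber\\
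&\overset{(b)}{\ge}\chi F(\bz\vee\be_a)+\tfrac15F(\{a\}).\label{eq:guess}
\end{align}
Here (a) is \eqref{eq:jensen}. Step (b) is Lemma~\ref{lem:key} at $\bz^a$ for the function $S\mapsto F(S\cup\{a\})$, which lies in $\Scal_N$ and has multilinear extension $F(\,\cdot\vee\be_a)$.

\emph{The embedding.} Given $\by\in\K$, draw $\theta$ uniformly from $[0,1)$ and take $\bo$, $\bz^*$ and $a_i$ from Lemma~\ref{lem:round}. Part (ii) of that lemma gives $\bz^*\in\Zcal_{a_i}$, so
\[
\iota(\by)\triangleq\E_\theta\Big[\frac1d\sum_{i=1}^dE_{a_i}(\bz^*)\Big]\in\hK.
\]
With a common $\theta$, two points $\by,\by'$ are rounded differently with probability at most $n\|\by-\by'\|_1\le n\sqrt d\,\|\by-\by'\|$. This gives the Lipschitz bound.

The left side of \eqref{eq:guess} is affine in $E_a(\bz)$. Averaging over $i$ and $\theta$ gives
\begin{align*}
\E f(h(\bx))+\beta\ip{\gfrak(f,\bx)}{\iota(\by)-\bx}
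&\overset{(a)}{\ge}\Big(\chi-\frac1n+\frac1{10d}\Big)\E_\theta F(\bo)\\
&\overset{(b)}{\ge}\Big(\chi+\frac1{10d}-\frac{3d+3}n\Big)f(\by)
\overset{(c)}{\ge}\Big(\chi+\frac1{20d}\Big)f(\by).
\end{align*}
Step (a) uses Lemma~\ref{lem:round}(ii),(iii) and $\chi\le\frac12$. Step (b) uses Lemma~\ref{lem:round}(i) and the fact that the preceding factor lies in $[0,1]$. Step (c) uses $3d+3\le6d$ and $n\ge120d^2$.
\end{proof}

Representation \eqref{eq:rep} leads to one estimator for both oracles.

\begin{algorithm}[h]
\caption{Single-query estimator of $\gfrak(f,\bx)$}\label{alg:query}
\begin{algorithmic}[1]
\STATE \textbf{Input:} A state $\bx\in\hK$ and an oracle for $f$.
\STATE Form the pairs $(\bc_j,\bq_j)$ of \eqref{eq:rep} and put $C=\sum_j\|\bc_j\|$. If $C=0$, return $\bzero$.
\STATE \textbf{Sampling:} Draw $j$ with probability $\|\bc_j\|/C$.
\STATE \textbf{Query:} With a value oracle, let $r$ be the response at $\bq_j$. With a gradient oracle, draw $s$ uniformly from $[0,1]$, obtain the response $\bv$ at $s\bq_j$, and let $r=\ip{\bv}{\bq_j}$.
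\STATE \textbf{Output:} $\hat\bg=Cr\,\bc_j/\|\bc_j\|$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Properties of the Estimator]\label{lem:est}
Under Assumption~\ref{ass:oracle}, $\E\hat\bg=\gfrak(f,\bx)$ and $\|\hat\bg\|\le|r|\le B$.
\end{lemma}

\begin{proof}
Given $j$, the mean of $r$ is $f(\bq_j)$ for a value oracle and $f(\bq_j)-f(\bzero)$ for a gradient oracle. Since $\sum_j\bc_j=\bzero$, both cases give $\E\hat\bg=\sum_j\bc_jf(\bq_j)$. The norm bound follows from $C\le1$ and $\|\bq_j\|\le\sqrt d$.
\end{proof}

\section{Regret Results from the Linearization}

Algorithm~\ref{alg:main} runs the reduction of \citet{pa} on $\hK$, with projected gradient ascent as the base learner. Unless stated otherwise, $n,N,D,\beta$ are as in Theorem~\ref{thm:main}. In particular $\beta D=\tO(d^6)$.

\begin{algorithm}[h]
\caption{Online maximization with coefficient $\alpha_d$}\label{alg:main}
\begin{algorithmic}[1]
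\STATE \textbf{Input:} Horizon $T$, step size $\gamma$, and any $\bx_1\in\hK$.
\FOR{$t=1,\dots,T$}
\STATE Play $\hat\bx_t=h(\bx_t)$.
\STATE Obtain $\hat\bg_t$ from Algorithm~\ref{alg:query} for $f_t$ at $\bx_t$.
\STATE Let $\bx_{t+1}$ be the Euclidean projection of $\bx_t+\gamma\hat\bg_t$ onto $\hK$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Fix an interval $I$ and comparators $\by_t\in\K$, $t\in I$, of path length at most $P$. Put $\bu_t=\iota(\by_t)$. Projection is non-expansive, so
\[
2\gamma\ip{\hat\bg_t}{\bu_t-\bx_t}\le\|\bx_t-\bu_t\|^2-\|\bx_{t+1}-\bu_t\|^2+\gamma^2\|\hat\bg_t\|^2.
\]
We also have
\[
\|\bx_t-\bu_t\|^2-\|\bx_t-\bu_{t-1}\|^2\le2D\|\bu_t-\bu_{t-1}\|\le2D^2n\sqrt d\,\|\by_t-\by_{t-1}\|.
\]
Summing over $I$ and applying Theorem~\ref{thm:main} and Lemma~\ref{lem:est}, we obtain
\begin{equation}\label{eq:master}
\sum_{t\in I}\big(\alpha_df_t(\by_t)-\E f_t(\hat\bx_t)\big)\le\frac{\beta D^2(1+2n\sqrt d\,P)}{2\gamma}+\frac{\beta\gamma}2\sum_{t\in I}\E\|\hat\bg_t\|^2.
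\end{equation}

\subsection{Static Regret}

\begin{proposition}[Static Regret]\label{prop:static}
With either oracle and $\gamma=D/(B\sqrt T)$, Algorithm~\ref{alg:main} satisfies
\[
\mathcal R_{\alpha_d}(T)\le\beta DB\sqrt T=\tO(d^6)\,B\sqrt T.
\]
\end{proposition}

\begin{proof}
Take $I=[T]$ and $P=0$ in \eqref{eq:master}, and use $\|\hat\bg_t\|\le B$.
\end{proof}

At the coefficient $\chi$ no guess is needed, and a barrier gives a smaller power of $d$.

\begin{proposition}[Static Regret at the Threshold]\label{prop:barrier}
With either oracle, there is an algorithm that makes one query per round and satisfies
\[
\mathcal R_\chi(T)=O\big(d^{5/2}\log^3(2dT)\,B\sqrt T\big).
\]
\end{proposition}

\begin{proof}
We may assume $0\le f_t\le B$. For a value oracle this is automatic. For a gradient oracle, subtract $\min f_t$, which changes no response and does not decrease the $\chi$-regret.

In this proof, $b$ is the least integer with $n=2^b-1\ge7dT$, and $N=db$. Let $F_t$ encode $f_t$ as in \eqref{eq:encode}, and put $H=N\log(2n)$. If $T<4H$, the trivial bound $BT\le2B\sqrt{HT}$ suffices. Otherwise define
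\[
\Zcal=\{\bz\in[\tfrac1n,1-\tfrac1n]^N:A\bz\in\K\},\qquad\Psi(\bz)=-\sum_a\log\big(z_a(1-z_a)\big),\qquad\gamma=\frac{\sqrt{H/T}}{N^2B}.
\]
On $\Zcal$ we have $0\le\Psi\le H$. In round $t$, let $\bz_t$ maximize
\[
\Phi_t(\bz)=\gamma\sum_{s<t}\ip{\hat\bg_s}{\bz}-\Psi(\bz)
\]
over $\Zcal$, and play $A\bw$ with $\bw\sim P_{\bz_t}$. Draw $S$ with probability $\pi(S)$ proportional to $\|\mm(\bz_t)\odot\Lambda_{\bz_t}(S)\|$. Obtain $r$ for the point $A\bone_S$ as in Algorithm~\ref{alg:query}, and put $\hat\bg_t=r\Lambda_{\bz_t}(S)/\pi(S)$. If $\Lambda_{\bz_t}$ vanishes, put $\hat\bg_t=\bzero$. By \eqref{eq:weight}, this is an unbiased estimate of the field in \eqref{eq:key} for $F_t$, and
\[
\gamma\|\mm(\bz_t)\odot\hat\bg_t\|\le\gamma N^2B=\sqrt{H/T}\le\tfrac12.
\]

Let $\Delta$ be the Bregman divergence of $\Psi$. Optimality of $\bz_t$ gives $\Phi_t(\bz_{t+1})\le\Phi_t(\bz_t)-\Delta(\bz_{t+1},\bz_t)$, so
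\[
\Phi_{t+1}(\bz_{t+1})-\Phi_t(\bz_t)-\gamma\ip{\hat\bg_t}{\bz_t}\le\gamma\ip{\hat\bg_t}{\bz_{t+1}-\bz_t}-\Delta(\bz_{t+1},\bz_t).
\]
In coordinate $a$, keep only the logarithm belonging to the endpoint nearer to $z_{t,a}$. That coordinate contributes at most $k\xi-\xi+\log(1+\xi)$ to the right side. Here $\xi>-1$ is the relative change in the distance to that endpoint, and $|k|=\gamma m_a(\bz_t)|\hat g_{t,a}|\le\frac12$. The maximum over $\xi$ is $-k-\log(1-k)\le k^2$. The right side is therefore at most $H/T$. Summing over $t$ gives, for every $\bz\in\Zcal$,
\[
\sum_t\ip{\hat\bg_t}{\bz-\bz_t}\le\frac{2H}{\gamma}=2N^2B\sqrt{HT}.
\]

For $\by\in\K$, take $\bz=\bz^*$ from Lemma~\ref{lem:round} with $\theta=0$. Then $\bz^*\in\Zcal$ and
\[
F_t(\bz^*)\ge\big(1-\tfrac{3d+4}n\big)f_t(\by)\ge f_t(\by)-B/T.
\]
By \eqref{eq:key} and \eqref{eq:jensen}, $\mathcal R_\chi(T)\le2N^2B\sqrt{HT}+B$.
\end{proof}

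\subsection{Adaptive and Dynamic Regrets}

\begin{proposition}[Adaptive and Dynamic Regret]
With either oracle and the step size of Proposition~\ref{prop:static}, Algorithm~\ref{alg:main} satisfies $\mathcal{AR}_{\alpha_d}(T)\le\beta DB\sqrt T$. Given the bound $P_T$, multiplying that step size by $(1+2n\sqrt d\,P_T)^{1/2}$ gives
\[
\mathcal{DR}_{\alpha_d}(T)\le\beta DB\sqrt{T(1+2n\sqrt d\,P_T)}.
\]
\end{proposition}

\begin{proof}
Apply \eqref{eq:master}, first to an arbitrary interval with $P=0$, and then to $[T]$ with $P=P_T$.
\end{proof}

\subsection{Exact Zeroth-Order Feedback}

When values are exact, the margin $\alpha_d-\chi$ pays for the variance of the estimator. Let $\by^\circ=\frac1{2d}\bone\in\K$. Lemma~\ref{lem:perturb} with $1-s=t=\frac1{2d}$ gives
\begin{equation}\label{eq:sup}
\max_{[0,1]^d}f\le4d\,f(\by^\circ)\qquad(f\in\Fcal).
\end{equation}

\begin{proposition}[Bounded Regret at the Threshold]
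Suppose that $f_t\le B$ and the oracle returns exact values. With $\gamma=1/(40d^2\beta B)$, Algorithm~\ref{alg:main} satisfies, for every $T$,
\[
\mathcal{AR}_\chi(T)\le20d^2\beta^2D^2B=\tO(d^{14})\,B.
\]
\end{proposition}

\begin{proof}
Lemma~\ref{lem:est} and \eqref{eq:sup} give $\|\hat\bg_t\|^2\le4dBf_t(\by^\circ)$. Hence the last term of \eqref{eq:master} is at most $\frac1{20d}\max_{\by\in\K}\sum_{t\in I}f_t(\by)$. Use the maximizer as a fixed comparator and subtract this term from both sides.
\end{proof}

\subsection{Offline Guarantees and Optimality}

\begin{proposition}[Offline Guarantees]\label{prop:offline}
For $f\in\Fcal$, a feasible point of expected value at least $(\chi+\frac1{40d})\max_\K f$ can be found with $\tO(d^{16})$ exact value queries. The ratio $\chi-\varepsilon$ needs only $\tO(d^7/\varepsilon^2)$ queries. Both statements also hold for a non-negative submodular set function on $d$ elements under a matroid constraint.
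\end{proposition}

\begin{proof}
Write $\mathrm{OPT}$ for the optimum. By \eqref{eq:sup}, one query gives a valid bound $B=4df(\by^\circ)\le4d\,\mathrm{OPT}$. If $B=0$, then $f=0$. Otherwise run the online algorithm with $f_t=f$ and output the action of a uniformly random round. Proposition~\ref{prop:static} with $T=\lceil(160d^2\beta D)^2\rceil$ bounds the average regret by $\mathrm{OPT}/(40d)$. Proposition~\ref{prop:barrier} gives the second claim in the same way.

For a set function $G$, delete the loops of the matroid. Let $\K$ be its independent-set polytope and $f$ the multilinear extension of $G$. Evaluating $G$ on one independently sampled set is a value oracle for $f$, with
\[
B=G(\emptyset)+\sum_iG(\{i\})\le(d+1)\,\mathrm{OPT}.
\]
Proceed as above, and round the output by Lemma~\ref{lem:pipage}.
\end{proof}

\begin{proposition}[The Attainable Coefficients]
Fix a constant $\alpha\in(0,1]$ and either oracle. A single-query algorithm with $\mathcal R_\alpha(T)\le\mathrm{poly}(d)\,B\,T^{1-c}$ on all instances, for some constant $c>0$, exists if and only if $\alpha\le\chi$.
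\end{proposition}

\begin{proof}
For $\alpha\le\chi$, use Proposition~\ref{prop:static}. For $\alpha>\chi$, take the instances of Lemma~\ref{lem:hard} for $\alpha'=(\alpha+\chi)/2$. On them $B/\mathrm{OPT}=O(\sqrt d)$. Repeating one objective for $\mathrm{poly}(d)$ rounds and returning the action of a random round would give the ratio $\alpha'$. This contradicts Lemma~\ref{lem:hard}.
\end{proof}

\section{Conclusion and Future Work}

\textbf{Conclusions.}
Non-monotone DR-submodular functions over down-closed convex sets admit a single-query linearization with coefficient $\chi+\frac1{20d}$ and polynomial scale. The threshold $\chi$ is thus attained, online with square-root regret and offline with polynomially many queries.

\textbf{Limitations and Future Work.}
Each round of Algorithm~\ref{alg:main} solves linear programs of size $2^{O(d\log 2d)}$, and those of Proposition~\ref{prop:barrier} have size $2^{O(d\log(2dT))}$. We do not know whether $\chi$ is attainable in polynomial time. Our dependence on $d$ is worse than that of earlier methods with smaller coefficients. Our queries may leave $\K$, so the results do not cover semi-bandit or bandit feedback. The numerical value of $\chi$, and whether $1/d$ is the right order for the gain, also remain open.

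\appendix

\section{Useful Lemmas}\label{app:useful}

The first lemma is a standard consequence of concavity along non-negative directions. The others are quoted.

\begin{lemma}\label{lem:perturb}
Let $f$ be non-negative, continuous and DR-submodular on a unit cube, and let $s,t\in[0,1]$. If $(1-s)\by\le\by'\le\by+t(\bone-\by)$, then $f(\by')\ge(1-s)(1-t)f(\by)$.
\end{lemma}

\begin{proof}
Let $\bw=\by\vee\by'$. Then $\bw=(1-t)\by+t\bu$ for some $\bu\in[\by,\bone]$, and $\by'=(1-s)\bw+s\bv$ for some $\bv\in[\bzero,\bw]$. Concavity and non-negativity give $f(\bw)\ge(1-t)f(\by)$ and $f(\by')\ge(1-s)f(\bw)$.
\end{proof}

For an ordering $\sigma$ of $[N]$ and a set function $G$, the \emph{greedy vector} $\bs^\sigma(G)$ has in coordinate $a$ the marginal value of $a$ given its predecessors in $\sigma$. It is linear in $G$ and vanishes on constant functions.

\begin{lemma}[\citealp{edmonds}]\label{lem:edmonds}
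Let $G$ be submodular. Then $G(S)\ge G(\emptyset)+\ip{\bs^\sigma(G)}{\bone_S}$ for all $S$ and $\sigma$. Moreover, some convex combination $\bs$ of the greedy vectors satisfies $\sum_a\min\{s_a,0\}=\min_SG(S)-G(\emptyset)$.
\end{lemma}

\begin{lemma}[Khintchine's inequality; \citealp{szarek}]\label{lem:khin}
For independent uniform signs $\epsilon_a$ and $\bv\in\R^N$, we have $\E|\sum_a\epsilon_av_a|\ge\|\bv\|/\sqrt2$.
\end{lemma}

\begin{lemma}[\citealp{cvz,vondrak}]\label{lem:pipage}
A point $\by$ of a matroid's independent-set polytope can be rounded, without objective queries, to a random independent set $S$ with $\E G(S)\ge G(\by)$ for every submodular $G$.
\end{lemma}

\begin{lemma}[Theorem 2 and Section 3.1 of \citealp{chen}]\label{lem:hard}
For every constant $\alpha'>\chi$ there are instances of arbitrarily large dimension $d$, with twice continuously differentiable objectives, on which any randomized algorithm with expected ratio $\alpha'$ needs $\exp(\Omega(d))$ exact value or gradient queries. On these instances the values, the gradient norms and $1/\mathrm{OPT}$ are bounded independently of $d$.
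\end{lemma}

The last assertion holds because each hard objective is a fixed $C^2$ function of finitely many averages of coordinates, and has a fixed positive value at a feasible point.

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

Let $P$ be a distribution on the vertices of $[\bzero,\bz]$, and let $\sum_S\Lambda(S)=\bzero$. Write $PF=\E_{\bw\sim P}F(\bw)$ and $\Lambda F=\sum_S\Lambda(S)F(S)$. Call $(P,\Lambda)$ an \emph{$(\alpha,\kappa)$-certificate at $\bz$} if
\begin{equation}\label{eq:cert}
\alpha F(\bo)+\kappa F(\emptyset)\le PF+\ip{\Lambda F}{\bo-\bz}\qquad(F\in\Scal_N,\ \bo\in\{0,1\}^N).
\end{equation}
Both sides are multilinear in $\bo$, so \eqref{eq:cert} then holds for all $\bo\in[0,1]^N$.

The cone $\Scal_N$ is rational and polyhedral, so it has finitely many rational generators. It suffices to impose \eqref{eq:cert} on these, which gives a finite linear system. Given non-negative multipliers for its inequalities, summing the generators for each $\bo$ produces a family $(F_\bo)_{\bo\in\{0,1\}^N}$ in $\Scal_N$. The terms containing $\Lambda$ cancel for every $\Lambda$ of sum zero exactly when
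\begin{equation}\label{eq:fam}
\sum_\bo(\bo-\bz)F_\bo(S)\quad\text{does not depend on }S.
\end{equation}
We call such a family \emph{balanced}, and write $G=\sum_\bo F_\bo$. In Steps 1--3 the point $\bz$ is rational.

\paragraph{Step 1: a $(\chi,0)$-certificate exists, for every $N$.}
Maximize $\alpha$ over $(\alpha,P,\Lambda)$ subject to \eqref{eq:cert} with $\kappa=0$. The program is feasible, with $\alpha=0$ and $\Lambda=0$. It is bounded, because $F\equiv1$ forces $\alpha\le1$. Let $\alpha^*$ be its value. Linear programming duality gives a rational balanced family with
\[
\sum_\bo F_\bo(\bo)=1,\qquad G(\bw)\le\alpha^*\ \text{ at every vertex $\bw$ of }[\bzero,\bz].
\]
Since $G$ is multilinear, $G\le\alpha^*$ on the whole box. Define
\[
J(\bu,\bv)=\sum_\bo F_\bo\big(\bo\odot\bu+(\bone-\bo)\odot\bv\big).
\]
This is a non-negative rational polynomial with non-positive Hessian entries on the cube. It satisfies $J(\bone,\bzero)=1$ and $J(\bw,\bw)=G(\bw)$. Furthermore,
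\[
(1-z_a)\partial_{u_a}J(\bw,\bw)-z_a\partial_{v_a}J(\bw,\bw)=\sum_\bo(o_a-z_a)\,\partial_aF_\bo(\bw)=0,
\]
because $\sum_\bo(o_a-z_a)F_\bo$ is constant by \eqref{eq:fam}. For rational $\tau>0$, put
\[
J_\tau(\bu,\bv)=J(\bu,\bv)+\tau\Big(N^2+1-\Big(\sum_a\big(z_au_a+(1-z_a)v_a\big)\Big)^2\Big).
\]
The added term is positive, has negative Hessian entries, and satisfies \eqref{eq:balance}. Thus $J_\tau$ is a balanced test, and \eqref{eq:chi} gives $\chi\le\alpha^*+\tau(N^2+1)$. Letting $\tau\to0$ gives $\alpha^*\ge\chi$.

\paragraph{Step 2: controlling the mean action.}
Add an element $a'$ for each $a\in[N]$, and apply Step 1 at the point $(\bz,\bone-\bz)\in(0,1)^{2N}$. Let $(\bw,\bw')$ be the random vertex of that certificate, and put $\bar\bw=\E\bw$.

The indicator of ``$a'\in S$ and $a\notin S$'' is a directed cut function, so it lies in $\Scal_{2N}$. Apply \eqref{eq:cert} to it, and average over comparators $(\bo,\bone-\bo)$, where $\bo\in\{0,1\}^N$ is random with mean $\bz$. The linear term has mean zero, and $w'_a\le1-z_a$. Therefore
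\[
\chi(1-z_a)\le\E[w'_a(1-w_a)]\le(1-z_a)(1-\bar w_a),
\]
which gives $\bar w_a\le1-\chi$.

Now restrict the certificate to functions that ignore the added elements, and to comparators $(\bo,\bone-\bz)$. Let $P$ be the law of $\bw$. Let $\Lambda(S)$ consist of the first $N$ coordinates of the sum of the coefficient vectors of all sets whose intersection with $[N]$ is $S$. Then $(P,\Lambda)$ is a $(\chi,0)$-certificate at $\bz$.

Applying it to $F(\bo)=o_a$ at $\bo=\bz$ gives $\chi z_a\le\bar w_a$. We also have $\bar w_a\le z_a$. Hence
\begin{equation}\label{eq:mean}
0\le\bar w_a-\chi z_a\le(1-\chi)\bar w_a\le(1-\chi)^2.
\end{equation}

\paragraph{Step 3: a $(\chi,\frac15)$-certificate exists.}
Keep the distribution $P$ of Step 2. By Farkas' lemma, a suitable new $\Lambda$ exists provided that every balanced family satisfies
\begin{equation}\label{eq:goal}
\chi\sum_\bo F_\bo(\bo)+\tfrac15G(\emptyset)\le PG.
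\end{equation}
Fix a balanced family. Since $G\ge0$, Lemma~\ref{lem:edmonds} gives convex weights $\lambda_\sigma$ such that $\bs=\sum_\sigma\lambda_\sigma\bs^\sigma(G)$ satisfies
\begin{equation}\label{eq:neg}
\sum_a\min\{s_a,0\}\ge-G(\emptyset).
\end{equation}
Use the same weights for every member of the family:
\[
\bs_\bo=\sum_\sigma\lambda_\sigma\bs^\sigma(F_\bo),\qquad F'_\bo(S)=F_\bo(S)-F_\bo(\emptyset)-\ip{\bs_\bo}{\bone_S}.
\]
Then $\sum_\bo\bs_\bo=\bs$, and $F'_\bo\in\Scal_N$ by Lemma~\ref{lem:edmonds}. Greedy vectors are linear and vanish on constants, so \eqref{eq:fam} implies $\sum_\bo(o_a-z_a)\bs_\bo=\bzero$ for every $a$. Consequently,
\[
\sum_\bo\ip{\bs_\bo}{\bo}=\ip{\bs}{\bz},\qquad\sum_\bo(\bo-\bz)F'_\bo(S)=\bzero\ \text{ for all }S.
\]

Apply the certificate of Step 2 to each pair $(F'_\bo,\bo)$ and sum. The linear terms cancel by the second identity. Using the first identity, we obtain
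\[
\chi\Big(\sum_\bo F_\bo(\bo)-G(\emptyset)-\ip{\bs}{\bz}\Big)\le PG-G(\emptyset)-\ip{\bs}{\bar\bw}.
\]
Rearranging, and then using \eqref{eq:mean} and \eqref{eq:neg}, gives
\begin{align*}
PG-\chi\sum_\bo F_\bo(\bo)&\ge(1-\chi)G(\emptyset)+\ip{\bs}{\bar\bw-\chi\bz}\\
&\ge\big((1-\chi)-(1-\chi)^2\big)G(\emptyset)=\chi(1-\chi)G(\emptyset).
\end{align*}
As $\chi(1-\chi)\ge\frac15$, this proves \eqref{eq:goal}.

\paragraph{Step 4: every certificate has small weight.}
Let $(P,\Lambda)$ be any certificate with $\alpha,\kappa\ge0$, at any $\bz\in(0,1)^N$. Fix $\epsilon\in\{-1,1\}^N$ and put $\bv=\epsilon\odot\mm(\bz)$, so that $\bz\pm\bv\in[0,1]^N$. Define
\[
U(S)=\operatorname{sign}\ip{\Lambda(S)}{\bv},\qquad Q(S)=1+2|S|(N-|S|).
\]
Every mixed second difference of $Q$ equals $-4$, and those of $U$ have absolute value at most $4$. Also $Q\ge1\ge|U|$. Hence $Q+U$ and $Q-U$ lie in $\Scal_N$.

Apply \eqref{eq:cert} to $Q+U$ at $\bz-\bv$ and to $Q-U$ at $\bz+\bv$. The left sides are non-negative, so
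\[
0\le P(Q+U)-\ip{\Lambda(Q+U)}{\bv},\qquad0\le P(Q-U)+\ip{\Lambda(Q-U)}{\bv}.
\]
Adding the two inequalities gives
\[
\sum_S|\ip{\Lambda(S)}{\bv}|=\ip{\Lambda U}{\bv}\le PQ\le1+N^2/2.
\]
Average over uniform $\epsilon$ and use Lemma~\ref{lem:khin}. For $N\ge3$,
\[
\sum_S\|\mm(\bz)\odot\Lambda(S)\|\le\sqrt2\,(1+N^2/2)\le N^2.
\]

\paragraph{Step 5: arbitrary points and selection.}
Approximate $\bz\in(0,1)^N$ by rational points, and index the vertices of each box by subsets of $[N]$. By Step 4, the certificates from Step 3 form a bounded sequence. Since \eqref{eq:cert} is continuous in $(\bz,P,\Lambda)$, any limit point is a $(\chi,\frac15)$-certificate at $\bz$.

Finally, maximize $\alpha$ over $(\alpha,\frac15)$-certificates at $\bz$, and let $(P_\bz,\Lambda_\bz)$ be the optimal pair of least Euclidean norm. The optimum is at least $\chi$, so \eqref{eq:key} holds. Step 4 gives \eqref{eq:weight}. The constraints are polynomial in $\bz$, so this selection is semialgebraic and hence Borel.

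For each $\bo$, condition \eqref{eq:cert} says that a linear functional of $F$ is a non-negative combination of the $O(N^22^N)$ inequalities defining $\Scal_N$. Taking the coefficients of these combinations as variables gives a program of size $2^{O(N)}$. \qed

\section{Random Actions are Necessary}\label{app:random}

We use the test functions of \citet[Theorem 3.4]{ad} on a set that removes their restriction to actions below the state. Suppose that \eqref{eq:lin} holds for every $\K$ with a deterministic $h$ and a constant $\alpha>2\sqrt3-3$. Let
\[
\K=\Big\{(\bu,\bv,\bw)\in[0,1]^{k+k+2}:\sum_iu_i\le1\Big\}.
\]
Draw $\by=(\be_i,\bone-\be_i,\be_j)$ with $i\in[k]$ and $j\in\{1,2\}$ uniform. At the state $\bx=\E\,\iota(\by)$ the linear term has mean zero. Thus the action $h(\bx)=(\bu,\bv,\bw)$ satisfies $\alpha\E f(\by)\le f(h(\bx))$ for all $f\in\Fcal$.

Choose $l$ with $u_l\le1/k$, and put $\varrho=\sqrt{w_1w_2}$. The function $u_l(1-v_l)$ gives $v_l\le1-\alpha$. The functions $w_1(1-w_2)$ and $w_2(1-w_1)$, together with $(1-w_1)(1-w_2)\le(1-\varrho)^2$, give $\alpha\le2\varrho(1-\varrho)$. Hence $\varrho>(\sqrt3-1)/2$. The function $v_l(1-w_1w_2)$ then gives
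\[
\alpha(1-1/k)\le(1-\alpha)\sqrt3/2.
\]
Letting $k\to\infty$ yields $\alpha\le2\sqrt3-3$, a contradiction.

\end{document}
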